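# Safe Groupings that Protect the Endpoints of Learned Links in Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** A bipartite graph can be anonymized by publishing its structure and hiding, within groups, which entity occupies which node. Cormode, Srivastava, Yu and Zhang proved that *safe* groupings withstand an attacker who learns a few links. Their theorem excludes the endpoints of those links, which may all be identified.

We extend the guarantee to these endpoints for graphs of bounded degree. Fix $\Delta\ge3$ and $s\ge1$, and let $\theta=s(\Delta-2)/(\Delta+s(\Delta-2))$. For every $k\le N$, every $N$-node bipartite graph of maximum degree at most $\Delta$ has a safe grouping, with groups of size at most $k(N/k)^\theta(\log N)^{O(1)}$, that behaves as follows under a uniform prior. After any $r<k/2$ links are learned, an entity remains hidden among at least $k-2r$ nodes, provided that the learned links connected to it number at most $s$ and form a pattern occurring at least $Ck$ times in the graph, for a constant $C$. Each link from it to an entity outside that pattern has probability at most $1/(k-2r)$. For $k\ge\log N$, the group size is optimal in the worst case up to the polylogarithmic factor. With larger groups, not necessarily safe, we also keep the probability of every link close to its value in the fully censored graph, for any fixed number of learned links.

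**Keywords** Privacy · Bipartite graph · Safe grouping · Entropy

## 1 Introduction

Consider a pharmacy that releases the graph of which customers bought which products. Analysts want the structure of this graph, while each individual purchase should stay private. Cormode, Srivastava, Yu and Zhang [9] proposed releasing the graph intact, dividing its nodes into groups, and disclosing only the set of entities belonging to each group. In a $(k,\ell)$-grouping, the groups on the two sides have at least $k$ and $\ell$ members. The grouping is *safe* if no two nodes in a group share a neighbor.

An attacker will often know some purchases already. The main security theorem for safe groupings [9, Theorem 2] addresses this case. If $r<\min(k,\ell)$ links are learned, then at worst $r$ entities on each side are identified, and the others remain in a safe $(k-r,\ell-r)$-grouping.

The exception matters. An attacker who knows one purchase of Alice, and one buyer of a certain medicine, may locate both Alice and the medicine in the published graph. He can then read off whether she bought it [9, Example 6]. Thus the entities that the attacker already knows something about are the ones left unprotected. We ask whether a better choice of groups can protect them too, and how large those groups must be.

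### 1.1 Our Contributions

Our approach is to make every small connected pattern reappear many times *within the same groups*, unless it is rare in the whole graph. We call these reappearances *twins*. All constructions below are for fixed maximum degree $\Delta\ge3$ and patterns with at most $s$ edges, for fixed $s\ge1$. Put

$$\theta=\frac{s(\Delta-2)}{\Delta+s(\Delta-2)}.$$

- **Security.** Theorem 1 bounds the attacker's confidence in terms of twins. Its one-node case gives the guarantee of [9, Theorem 2], and its other cases cover the endpoints of learned links.
- **Construction.** Theorem 2 finds a safe grouping with groups of size at most $k(N/k)^\theta(\log N)^{O(1)}$, in which every pattern with at least $Ck$ copies has $k$ twins. The condition on copies is necessary up to the constant $C$.
- **Optimality.** Theorem 3 shows that this size is optimal in the worst case, up to the polylogarithmic factor, for every $s$, every $\Delta$ and $k\ge\log N$. The exponent $\theta$ is needed even if we ask only that the probabilities of the protected links tend to zero.
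- **All links.** The results above protect links that leave a learned pattern. Theorem 4 also handles links within a pattern, relative to the fully censored graph, with exponent $s/(s+1)$. For a fixed number of learned links, Corollary 1 removes every exception, at the cost of giving up safety.

For example, in graphs of degree three, protecting the endpoints of disjoint learned links takes groups of size $N^{1/4+o(1)}$ when $k=\lceil\log N\rceil$. Our results are asymptotic, and their constants grow quickly with $\Delta$ and $s$.

**Outline.** Section 2 sets up the model, and Section 3 shows why safety alone falls short. Section 4 gives the security theorem and the construction. Section 5 proves the lower bounds, and Section 6 treats links that close a cycle. Sections 7 and 8 discuss related work and open questions.

## 2 Preliminaries

### 2.1 Graph Model

Let $G=(V,W,E)$ be a bipartite graph with $N$ nodes and maximum degree at most $\Delta$. Implicit constants may depend on $\Delta$ and $s$. We assume that $N$ exceeds a suitable constant, since otherwise our upper bounds are trivial. We write $[q]=\{1,\dots,q\}$ and

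$$A=\Delta+s(\Delta-2),\qquad a=A/\Delta,\qquad\text{so that }\ \theta=1-1/a .$$

A *grouping* partitions each of $V$ and $W$, and $h(x)$ denotes the group of $x$. The *censored* grouping has just the two groups $V$ and $W$.

**Definition 1** Let $T$ be a subgraph of $G$, not necessarily induced. A *copy* of $T$ is an injective map $\varphi$ from its nodes to those of $G$ that preserves sides and sends edges to edges. It is a *twin* if $h(\varphi(x))=h(x)$ for all $x$ in $T$. We write $c(T)$ and $t(T)$ for the numbers of copies and twins. A *pattern* is a connected subgraph with at most $s$ edges, possibly a single node.

Fix one pattern from each class under side-preserving isomorphism, and call it a *shape*. There are $O(1)$ shapes. Each node lies in $O(1)$ copies of each shape, so $c(T)=O(N)$ for every pattern.

### 2.2 Privacy Goals

We name each entity after its true node. A *possible world* is a permutation $\pi$ of the nodes that preserves every group. It places entity $v$ at node $\pi(v)$, and the link $vw$ *holds* in it if $\pi(v)\pi(w)\in E$. In writing $vw$, we allow $v$ to be on either side, with $w$ on the other.

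As in [9], all worlds are initially equally likely. Our algorithms use only the unlabeled graph and their own random choices, so knowing the algorithm does not help the attacker.

**Definition 2** In a *learned link attack*, the attacker is given $F\subseteq E$. We write $\Pr_h[\,\cdot\mid F]$ for the uniform distribution on worlds in which all links of $F$ hold, and $\Pr_0$ for this distribution under the censored grouping. An entity is *touched* if it is an endpoint of a link of $F$. Its *component* is its connected component in $(V,W,F)$.

We use one observation repeatedly. Suppose that $F'$ consists of the links of $F$, their endpoints, and any further isolated nodes. Then the restriction of $\pi$ to $F'$ is uniform over the twins of $F'$, because every twin extends to the same number of worlds.

In particular, an entity with component $T$ has at most $t(T)\le c(T)$ possible positions. No grouping can hide it among more than $c(T)$ nodes.

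### 2.3 A Tail Bound

Let $X$ be a sum of indicators that are functions of independent random variables, each variable influencing at most $P$ indicators. Gavinsky, Lovett, Saks and Srinivasan [10, Theorem 1.1] prove that the Chernoff bounds hold for $X$ with the exponent divided by $P$. In particular, for $\lambda\ge\mathbb EX$ and $0<\delta\le1$,

$$\Pr\big[|X-\mathbb EX|\ge\delta\lambda\big]\le2\exp\big(-\delta^2\lambda/(3P)\big).\tag{1}$$

## 3 Applying Existing Guarantees

One might hope to protect touched entities simply by making safe groups larger. This does not work.

*Example 1* Fix $r\ge2$, and let $G$ be the disjoint union of $K_{r,r}$ and a large matching. Put each node of $K_{r,r}$ in its own group, together with $k-1$ endpoints of matching edges, using each matching edge at most once. Divide the remaining nodes into groups of size at least $k$. This is a safe $(k,k)$-grouping, and $k$ can be $\Omega(N)$.

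Now let the attacker learn a perfect matching of $K_{r,r}$. Each learned link is the only edge between its two groups. He therefore locates all $2r$ endpoints and infers $r^2-r$ new links with certainty. In the censored graph, each of these links would have probability $O(1/N)$. □

Assigning nodes uniformly at random to $q$ groups on each side does not work either. If $G$ has only $q^3$ paths with two edges, a given one has $O(1)$ twins in expectation. A successful construction must treat patterns differently according to how common they are.

## 4 Privacy through Twins

We first strengthen the safety condition (Section 4.1) and prove what it guarantees (Section 4.2). We then show how to meet it (Section 4.3).

### 4.1 Definition of $(k,s)$-Safety

Call two distinct nodes *near* if their distance is at most $\max(s,2)$.

**Definition 3** A grouping is *$(k,s)$-safe with constant $\gamma\in(0,1]$* if near nodes lie in different groups, and every pattern $T$ satisfies

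$$t(T)\ge\min\{k,\gamma\,c(T)\}.$$

Such a grouping is safe, and the nodes of each pattern lie in distinct groups. The twins of a single node are the members of its group. So for $k\le\gamma\min(|V|,|W|)$ we have a safe $(k,k)$-grouping, to which the query-answering methods of [9] apply.

### 4.2 Security of $(k,s)$-Safe Groupings

**Theorem 1** *Let $h$ be a safe grouping, $F$ a set of learned links, and $T$ a component whose nodes lie in distinct groups. Let $S$ be a set of entities outside $T$ that includes all touched entities outside $T$. Suppose that $r'<t(T)$ members of $S$ belong to groups meeting $T$.*

*Condition on $F$ and on any feasible positions of the entities in $S$. Then each $v$ in $T$ is uniformly distributed over at least $t(T)-r'$ nodes, and each link $vw$ with $w\in S$ has probability at most $1/(t(T)-r')$.*

*In particular, let $h$ be $(k,s)$-safe with constant $\gamma$, and let $|F|=r<k/2$. If the component $T$ of $v$ has at most $s$ edges and $c(T)\ge k/\gamma$, then for every node $x$ and every $w$ outside $T$,*

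$$\Pr\nolimits_h[\pi(v)=x\mid F]\le\frac1{k-2r},\qquad \Pr\nolimits_h[vw\mid F]\le\frac1{k-2r}.$$

*Proof* Suppose that two twins of $T$ agree at a node $x$, and let $y$ be a neighbor of $x$ in $T$. The two images of $y$ lie in one group and have a common neighbor, so by safety they coincide. Since $T$ is connected, distinct twins therefore differ at every node.

Under the stated conditioning, the placement of $T$ is uniform over the twins that avoid $\pi(S)$. For $u\in S$, the node $\pi(u)$ can be the image only of the node of $T$ in its own group, if there is one. Thus $u$ rules out at most one twin, and at least $t(T)-r'$ twins remain. They place $v$ at distinct nodes of one group. By safety, at most one of these nodes is adjacent to $\pi(w)$.

For the last statement, let $S$ consist of $w$ and the touched entities outside $T$. If $T$ has an edge, then $|S|\le2(r-1)+1$. If $T$ is a single node, only touched entities on its side count, so $r'\le r$. In both cases $r'\le2r$, and we average over the positions of $S$. □

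For an untouched entity, $t(T)$ is the size of its group and $r'\le r$. This recovers the bounds $k-r$ and $\ell-r$ of [9, Theorem 2]. Note also that only the component of $v$ has to be small. The attacker may know the exact positions of all other touched entities.

### 4.3 Finding a $(k,s)$-Safe Grouping

The group of a node will be given by its side, a color from a constant-size palette, and a string of bits. The colors separate near nodes.

For a shape $T$, a *test set* is either the set of all its copies, or the set of copies that send a specified pair of its nodes to an edge. The second kind is needed only in Section 6.

**Lemma 1** *For $\chi=\Delta^{s+3}$, one can find in expected polynomial time a coloring $\psi:V\cup W\to[\chi]$ that separates near nodes and has the following property. For each shape $T$ with $u$ nodes, each injective coloring $\alpha$ of $T$, and each test set $\mathcal S$,*

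$$|\{\varphi\in\mathcal S:\psi\circ\varphi=\alpha\}|=p_T|\mathcal S|\pm O\big(\sqrt{c(T)}\big),\qquad p_T=\frac{(\chi-u)!}{\chi!}.$$

*Consequently, for a constant $\gamma>0$, a coloring that occurs on some copy of $T$ occurs on at least $\gamma c(T)$ copies.*

*Proof* Each node is near fewer than $\chi$ others. Greedily divide the nodes into $\chi$ classes, none containing a near pair. Give each node an independent random ordering of $[\chi]$. Process the classes in turn, letting each node take the first color in its ordering that no near node has taken.

The law of $\psi$ is invariant under permutations of the colors, and the nodes of a copy are pairwise near. Hence each copy receives a uniform injective coloring.

The color of a node depends only on orderings within distance $O(1)$. Each count is therefore a sum of at most $c(T)$ indicators, each correlated with $O(1)$ others, and has variance $O(c(T))$. There are $O(1)$ counts, so by Chebyshev's inequality all the estimates hold with probability at least $1/2$. We repeat until they do.

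Finally, if $c(T)$ exceeds a suitable constant, every injective coloring occurs on at least $p_Tc(T)/2$ copies. Otherwise one occurrence suffices, for small enough $\gamma$. □

To obtain the exponent $\theta$, we make adjacent nodes share about a $2/\Delta$ fraction of their bits. By König's edge-coloring theorem, $E$ splits into matchings $M_1,\dots,M_\Delta$. Let $G_i$ be the spanning subgraph with edges $M_i\cup M_{i+1}$, with indices modulo $\Delta$. Its components are paths and cycles, and every edge lies in exactly two of the $G_i$. The use of such a double cover comes from Alon and Capalbo [1].

Given $1\le k\le N$, set

$$D=\max\{1,\lceil\log_2(N/k)/A\rceil\},\qquad\text{so that }\ 2^{AD}=\Theta(N/k).$$

Number the edges consecutively along each component of each $G_i$. For each *round* $j\in[D]$, delete from $G_i$ the edges whose numbers are congruent to $j$ modulo $D$. The resulting components are the *$(i,j)$-segments*, and each has at most $2D$ nodes. We regard segments with different indices as different objects. Every segment will receive one bit, and every node will collect the bits of its $\Delta D$ segments.

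**Lemma 2** *(i) A copy of a shape meets at most $Ad+2s$ segments of rounds $1,\dots,d$.*

*(ii) There is a family of $(D+1)^{O(1)}$ subsets of $[D]$ that contains, for every node $x$, index $i$ and node set $Z$, the set of rounds $j$ in which the $(i,j)$-segment of $x$ meets $Z$.*

*Proof* (i) Take a spanning tree of the copy. The number of $(i,j)$-segments it meets is at most one plus the number of its edges that are absent from $G_i$ or deleted from it in round $j$. Each edge is absent from $\Delta-2$ of the $G_i$, and is deleted in exactly one round from each of the other two. Summing gives at most $\Delta d+s(\Delta-2)d+2s$.

(ii) Walk from $x$ in each direction along $G_i$, stopping at the first node of $Z$. The segment meets $Z$ exactly when one of these walks reaches $Z$ without using a number congruent to $j$. The numbers on each walk form at most two runs of consecutive integers. So the set of rounds is determined by which walks reach $Z$ and by at most four cyclic intervals modulo $D$. □

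Independent random bits would fail on rare patterns. We therefore freeze some bits to zero. The difficulty is that freezing bits for one pattern changes the patterns overlapping it, which may then need freezing in turn. The proof below shows that this process stops before it spreads too far.

**Theorem 2** *Fix $\Delta\ge3$ and $s\ge1$. There is $\gamma>0$ such that, for every $N$-node bipartite graph of maximum degree at most $\Delta$ and every integer $1\le k\le N$, one can find in expected polynomial time a $(k,s)$-safe grouping with constant $\gamma$ whose groups have size at most*

$$k\,(N/k)^{\theta}(\log N)^{O(1)}.$$

*Proof* Fix $\psi$ and $\gamma$ from Lemma 1.

*Types and states.* The *type* of a copy $\varphi$ of a shape $T$ records $T$, the coloring $\psi\circ\varphi$, and, for each $(i,j)$, which pairs of nodes of $T$ are sent into the same $(i,j)$-segment.

Given a set $J$ of rounds and a node set $Z$, the *state* of $\varphi$ is

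$$\{(x,i,j):\ x\in T,\ j\in J,\ \text{the $(i,j)$-segment of $\varphi(x)$ misses }Z\}.$$

By Lemma 2(ii), for any fixed $J$, the number of possible (type, state) pairs over all $\varphi$ and $Z$ is at most some $\Lambda=(\log N)^{O(1)}$. This bound does not depend on $J$.

Let $C$ be a large constant, and let $g$ be the least integer with $2^g\ge CD^2\Lambda$. Divide the rounds into consecutive *blocks* $b=1,2,\dots$ of $g$ rounds, the last possibly shorter. Put

$$R=C(k+D\ln N),\qquad R_b=R\,2^{Abg}.$$

*Freezing.* For each shape and each injective coloring of it, *reserve* $k$ copies with that coloring, or all of them if there are fewer.

For each block $b$ separately, start with the set $Z_b$ of the $O(k)$ nodes in reserved copies, and compute states with respect to that block and $Z_b$. Repeat the following step for as long as possible.

> Choose a type $\tau$ and a nonempty state $Y$ that is inclusion-maximal among the current states of copies of type $\tau$, and is held by fewer than $R_b$ of them. Add all nodes of the copies with type $\tau$ and state $Y$ to $Z_b$.

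After this step, those copies have empty state. No other copy of type $\tau$ has a state containing $Y$, and states only shrink. So the pair $(\tau,Y)$ never occurs again. There are therefore at most $\Lambda$ steps, and at the end $|Z_b|=O(\Lambda R_b)$.

A segment of block $b$ is *frozen* if it meets the final set $Z_b$. A node is *$b$-affected* if it lies in a frozen segment of block $b$. Each node of $Z_b$ lies in at most $\Delta D$ segments, so

$$\#\{b\text{-affected nodes}\}=O(D^2\Lambda R_b),\tag{2}$$

with a constant independent of $C$.

Give each frozen segment the bit $0$, and each other segment an independent uniform bit. Let $h(x)$ consist of the side of $x$, its color $\psi(x)$, and its $\Delta D$ bits, indexed by $(i,j)$. Near nodes lie in different groups.

*Counting twins.* Let $\varphi$ be a copy of a shape $T$, of type $\tau$. We need $\min\{k,\gamma c(T)\}$ copies with the same colors and the same array of bits as $\varphi$.

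Suppose first that every copy of type $\tau$ has empty state in every block. Then all bits on $\varphi$ are zero. The same holds for the reserved copies with coloring $\psi\circ\varphi$, and by Lemma 1 there are enough of them.

Otherwise, let $b$ be the last block in which some copy of type $\tau$ has a nonempty state. Among the states of these copies in block $b$, choose a maximal one, $Y$, containing the state of $\varphi$. Then $Y$ is nonempty. Since the freezing process has stopped, at least $R_b$ copies have type $\tau$ and state $Y$.

Call such a copy *good* if it contains no $b'$-affected node with $b'<b$. By (2), the number that are not good is

$$O\Big(D^2\Lambda\sum_{b'<b}R_{b'}\Big)=O(D^2\Lambda\,2^{-g}R_b)\le R_b/2$$

when $C$ is large.

Let $\varphi'$ be good. Every position $(x,i,j)$ that is frozen for $\varphi'$ is also frozen for $\varphi$:

- before block $b$, nothing is frozen for $\varphi'$;
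- in block $b$, the state of $\varphi'$ contains that of $\varphi$;
- after block $b$, everything is frozen for both.

The two copies have the same type, so the same positions share segments. Hence any bit array $\beta$ that is possible for $\varphi$ is possible for $\varphi'$. By Lemma 2(i), $\varphi'$ receives $\beta$ with probability at least $2^{-Abg-2s}$.

For each fixed such $\beta$, the expected number of good copies receiving it is thus at least $2^{-2s-1}R\ge2k$. Each bit influences $O(D)$ copies. By (1), fewer than $k$ receive $\beta$ with probability at most $2\exp(-\Omega(R/D))\le N^{-3}$. There are $O(N)$ copies $\varphi$, each with at most $2^{AD+2s}=O(N)$ possible arrays. So the grouping is $(k,s)$-safe with probability $1-O(1/N)$.

*Group sizes.* A node that is never affected has $\Delta D$ independent uniform bits. A node first affected in block $b$ has at least $\Delta(b-1)g$. By (2), and since $(b-1)g<D$, the expected number of nodes with any given label is at most

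$$N2^{-\Delta D}+\sum_bO(D^2\Lambda R_b)\,2^{-\Delta(b-1)g}\ \le\ N2^{-\Delta D}+O\big(D^3\Lambda R\,2^{Ag}\,2^{(A-\Delta)D}\big).$$

Here $N2^{-\Delta D}=\Theta(k(N/k)^\theta)$ and $2^{(A-\Delta)D}=\Theta((N/k)^\theta)$. The quantities $D$, $\Lambda$, $2^{Ag}$ and $R/k$ are at most polylogarithmic in $N$.

So the expectation is at most some $\lambda=k(N/k)^\theta(\log N)^{O(1)}$, which we may take to exceed $CD\ln N$. Each bit influences at most $2D$ nodes, and there are $O(N)$ labels. By (1), all groups have size at most $2\lambda$ with probability $1-O(1/N)$.

Both conclusions can be checked in polynomial time, so we redraw the bits until they hold. □

## 5 Limits on Group Size

The groups in Theorem 2 are much larger than $k$. We now show that this is unavoidable, even for groupings that are not safe. Section 5.1 describes the hard graphs, and Section 5.2 gives the attacks.

### 5.1 Views in a Random Graph

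Let $|V|=|W|=n=N/2$. Let $G$ be the union of independent uniform perfect matchings $\sigma_1,\dots,\sigma_\Delta$, each regarded as an involution of $V\cup W$. Parallel edges are merged.

The words over $[\Delta]$ with no two consecutive letters equal form the infinite $\Delta$-regular tree, rooted at the empty word. Let $B_\rho$ be the set of words of length at most $\rho$. Write $x\omega$ for the node reached from $x$ by following the matchings listed in $\omega$.

A node $x$ is *$\rho$-regular* if $\omega\mapsto x\omega$ is injective on $B_\rho$. Expose this ball one edge at a time. Until a node repeats, each new endpoint is uniform among $n-O_\rho(1)$ nodes, so a repeat has probability $O_\rho(1/n)$. Hence, with probability at least $1/2$, all but $O_\rho(1)$ nodes are $\rho$-regular. When this holds for some $\rho\ge s$, every tree in $G$ with at most $s$ edges has at least $n-O_\rho(1)$ copies.

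Name the groups by elements of $[N]$. For a subtree $S$ containing the root, the *$S$-view* of $x$ is the array $(h(x\omega))_{\omega\in S}$. The $B_\rho$-view of $x$ determines the $B_{\rho-1}$-view of each $\sigma_ix$, by a rule that does not depend on $G$ or $h$.

For a function $f$ on one side, $H(f)$ is the entropy, in natural units, of its value at a uniform node. Its *histogram* records how often each value occurs. Over an alphabet of size $N^{O(1)}$, there are $N^{O(L)}$ histograms with at most $L$ values. Put

$$\kappa(L)=1+(L/N)\ln N.$$

The next lemma is a finite, large-alphabet analogue of an entropy inequality in [2].

**Lemma 3** *Fix an alphabet $\Sigma$ of size $N^{O(1)}$ and, for each $L\in[n]$, a family $\mathcal Q_L$ of $N^{O(L)}$ probability distributions on $\Sigma^\Delta$. With probability $1-o(1)$, the following holds for all $L$, all $Q\in\mathcal Q_L$, and all functions $f$ from one side to $\Sigma$ with at most $L$ values. Summing over the other side,*

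$$\frac1n\sum_x-\ln Q\big(f(\sigma_1x),\dots,f(\sigma_\Delta x)\big)\ \ge\ (\Delta-1)H(f)-O(\kappa(L)).\tag{3}$$

*Proof* Fix the side, $L$, $Q$, and a histogram with counts $n_1,n_2,\dots$ and entropy $H$. The number of functions with this histogram is

$$m=\frac{n!}{\prod_i n_i!}\ge\frac{(n/e)^n}{\prod_i n_i^{n_i}}=e^{n(H-1)}.$$

For each such $f$, the functions $f\circ\sigma_i$ are independent, and each is uniform over $m$ possibilities. The products $\prod_xQ(y_x)$ sum to $1$ over all arrays $(y_x)$ of $\Delta$-tuples. Therefore

$$\mathbb E\sum_f\prod_xQ\big(f(\sigma_1x),\dots,f(\sigma_\Delta x)\big)\le m^{1-\Delta}.$$

By Markov's inequality, except with probability $e^{-Cn\kappa(L)}$, every term of this sum is at most $e^{Cn\kappa(L)}m^{1-\Delta}$. Taking logarithms gives (3). For large $C$, a union bound covers the $N^{O(L)}$ choices for every $L$. □

We call the left side of (3) the *cost* of $Q$. Each $Q$ used below is built from $O(1)$ histograms with at most $L$ values, by one of $O(1)$ fixed rules. We take $\mathcal Q_L$ to consist of all distributions that can be built in these ways. It is then fixed before $G$ is drawn, and the conclusions hold for all groupings at once.

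**Lemma 4** *With probability $1-o(1)$, the following holds for every grouping and every $L\in[n]$. Suppose that all groups have size at most $K$. Suppose also that, for every rooted subtree $S$ with at most $s$ edges, there are at most $L$ distinct $S$-views on each side. Then*

$$a\ln(n/K)\le\ln L+O(\kappa(L)).$$

*Proof* Write $H_X(S)$ for the entropy of the $S$-view on side $X$, and $X'$ for the other side. We have $H_X(B_0)\ge\ln(n/K)$.

Suppose that $B_{\rho-1}$ has $s_0<s$ edges. There are $\lambda=\Delta(\Delta-1)^{\rho-1}$ words of length $\rho$. Fix $1\le j\le\min(\lambda,s-s_0)$. Let $e_i$ be the mean of $H_X(B_{\rho-1}\cup I)$ over all sets $I$ of $i$ such words, and let $d_i=e_i-e_{i-1}$. Conditioning reduces entropy, so $d_1\ge d_2\ge\cdots$, as in Han's inequality [11].

Given an ordering of the $\lambda$ words, generate a random $B_\rho$-array as follows. Draw its $B_{\rho-1}$ part from the empirical law of views on $X$. Then draw each further entry from its empirical conditional law, given the $B_{\rho-1}$ part and the previous $j-1$ entries, or all previous entries if there are fewer. Use a default value if the condition never occurs on $X$.

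This rule uses $O(1)$ histograms of views of subtrees with at most $s$ edges. The mean negative log-probability that it assigns to the true views is the sum of the corresponding conditional entropies. Averaged over orderings, this sum is

$$e_j+(\lambda-j)d_j\le e_0+\frac{\lambda}{j}(e_j-e_0).$$

Choose an ordering that does at least as well as the average. Let $Q$ be the law of the $\Delta$ neighboring $B_{\rho-1}$-views determined by the generated array. Passing to a function of the array cannot increase the cost. Apply (3), with $f$ the $B_{\rho-1}$-view on $X'$, and rearrange:

$$e_j\ge\Big(1-\frac j\lambda\Big)H_X(B_{\rho-1})+\frac j\lambda(\Delta-1)H_{X'}(B_{\rho-1})-O(\kappa(L)).\tag{4}$$

Taking $j=\lambda$ and using induction gives $H_X(B_\rho)\ge(\Delta-1)^\rho\ln(n/K)-O(\kappa(L))$ on both sides, whenever $B_\rho$ has at most $s$ edges.

Now take the largest $\rho$ with $s_0<s$, and let $j=s-s_0$. Since $(\Delta-1)^{\rho-1}=1+s_0(\Delta-2)/\Delta$, inequality (4) yields

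$$e_j\ge\Big((\Delta-1)^{\rho-1}+\frac{j(\Delta-2)}\Delta\Big)\ln\frac nK-O(\kappa(L))=a\ln\frac nK-O(\kappa(L)).$$

Finally, $e_j\le\ln L$ by hypothesis. □

### 5.2 Attacks on Small Groups

**Theorem 3** *Fix $\Delta\ge3$ and $s\ge1$. In each statement below, $N$ is any sufficiently large even integer. The graph is bipartite with $N$ nodes and maximum degree at most $\Delta$, and each of its trees with at most $s$ edges has at least $N/4$ copies.*

*(a) There is a graph in which, for every $k$, any grouping that gives all these trees at least $k$ twins has a group of size*

$$\Omega\big(k\,(N/k)^\theta\,N^{-O(1/k)}\big).$$

*(b) For every $\eta>0$ there are constants $r$ and $\varepsilon>0$, independent of $N$, and a graph with the following property. For every grouping with groups of size at most $N^{\theta-\eta}$, there are a set $F$ of at most $r$ links, an entity $v$ whose component is a tree with at most $s$ edges, and an entity $w$ outside it, such that $vw\in E$ and $\Pr_h[vw\mid F]\ge\varepsilon$.*

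*Proof* Take a graph satisfying Lemmas 3 and 4 in which all but $O(1)$ nodes are regular to the constant radius needed below.

A homomorphism $\varphi:S\to G$ *produces* the array $h\circ\varphi$. There are at most $N\Delta^{|S|-1}$ homomorphisms. If $\omega\mapsto x\omega$ is injective on $S$ with image tree $T$, then at least $t(T)$ homomorphisms produce the $S$-view of $x$.

(a) When $S$ has at most $s$ edges, the view of each $s$-regular node is produced by at least $k$ homomorphisms. So there are at most $N\Delta^s/k+O(1)=O(N/k)$ distinct $S$-views. Lemma 4 gives

$$a\ln(n/K)\le\ln(N/k)+O\big(1+(\ln N)/k\big),$$

which rearranges to the claim.

(b) Let $K=N^{\theta-\eta}$. Call a view *$M$-scarce* if at most $M$ homomorphisms produce it. We find a small tree with a scarce view next to a large ball with a scarce view.

*Many small views are scarce.* We have $a\ln(n/K)\ge(1+a\eta)\ln N-O(1)$. For a small constant $\delta>0$ depending on $\eta$, the conclusion of Lemma 4 therefore fails with $L=\lfloor\delta n\rfloor$. Hence some $S$ with at most $s$ edges has more than $\delta n$ views on one side.

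With $M=4\Delta^s/\delta$, at most $\delta n/2$ views fail to be $M$-scarce. So more than $\delta n/2$ nodes have an $M$-scarce $S$-view.

*Almost all large views are scarce.* Let $\rho$ and $m$ be constants to be chosen. For $0\le j\le\rho$, let $U_j$ be the set of nodes whose $B_j$-view is shared by at least $m$ nodes, and let $u_j=|U_j|/n\le2$. Both $U_j$ and each $\sigma_iU_j$ are contained in $U_{j-1}$.

Let $f_j$ be the $B_j$-view on $U_j$, and a symbol $*$ elsewhere. It takes at most $n/m+1$ values on each side. Let $H_j$ be the sum of its entropies on the two sides. Each view belongs to at most $K$ nodes, so for large $N$,

$$u_\rho\,\frac{\ln N}{a}\le u_j\ln(n/K)\le H_j\le2\ln N.\tag{5}$$

For a side $X$ and $j\ge1$, let $Q$ be the equal mixture of two distributions.

- The first draws $f_j$ at a uniform node of $X$ and outputs the $\Delta$ neighboring views that it determines. If it draws $*$, it outputs all stars.
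- The second draws the coordinates independently. Each is $*$ with probability $1/2$, and is otherwise uniform over the values of $f_{j-1}$ on $X'$.

Bound the cost for $f_{j-1}$ using the first distribution on $X\cap U_j$ and the second on $X\setminus U_j$. The cost is at most $H(f_j|_X)+O(1)$, plus $(\ln N)/n$ for each pair $(x,i)$ with $x\in X\setminus U_j$ and $\sigma_ix\in U_{j-1}$. There are exactly $\Delta(|U_{j-1}\cap X'|-|U_j\cap X|)$ such pairs. Adding (3) for the two sides gives

$$H_j+\Delta(u_{j-1}-u_j)\ln N\ge(\Delta-1)H_{j-1}-O_\rho\big(1+(\ln N)/m\big).$$

Sum over $j=1,\dots,\rho$ and use (5):

$$(\Delta-2)\,\rho\,u_\rho\frac{\ln N}a\le(\Delta-2)\sum_{j=0}^{\rho-1}H_j\le(2\Delta+2)\ln N+O_\rho\big(1+(\ln N)/m\big).$$

Choosing first $\rho$, then $m$, then $N$ large makes $u_\rho\le\delta/8$. These choices depend only on $\eta$, $s$ and $\Delta$.

Outside $U_\rho$, each $B_\rho$-view belongs to fewer than $m$ nodes. So at most $mN\Delta^{|B_\rho|}/M'$ of these nodes have a view that is not $M'$-scarce. For a large constant $M'$, all but $\delta n/4$ nodes of $G$ thus have an $M'$-scarce $B_\rho$-view.

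*The attack.* Take a longest word $\omega_0$ of $S$, and extend it by $\rho+1$ letters to a word $\omega$. In the infinite tree, the ball of radius $\rho$ about $\omega$ is disjoint from $S$ and contains a neighbor $\omega_1$ of $\omega_0$.

The map $x\mapsto x\omega$ is injective. So there is an $(s+2\rho+1)$-regular node $x$ whose $S$-view is $M$-scarce, and for which the $B_\rho$-view of $x\omega$ is $M'$-scarce.

The images of $S$ and of the ball are disjoint trees in $G$. Let $F$ consist of their edges, and let $v=x\omega_0$ and $w=x\omega_1$. The union of the two trees has at most $MM'$ twins, all equally likely. The link $vw$ holds for the identity twin, so $\Pr_h[vw\mid F]\ge1/(MM')$. □

For $\log N\le k\le\gamma N/4$, part (a) shows that a $(k,s)$-safe grouping may require a group of size $\Omega(k(N/k)^\theta)$. For larger $k$, the one-node patterns already force groups of size $\Omega(N)$. So Theorem 2 is optimal up to its polylogarithmic factor for all $k\ge\log N$.

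Part (b) gives the same threshold for links. By Theorems 1 and 2 with $k=\lceil\log N\rceil$, groups of size $N^\theta(\log N)^{O(1)}$ make every probability of the kind in (b) tend to zero. Groups of size $N^{\theta-\eta}$ cannot do so.

## 6 Links that Close a Cycle

It remains to consider a pair $v,w$ in the same component. No absolute bound is possible here. In a disjoint union of complete bipartite graphs, a learned path with three edges implies the link between its ends, even under full censoring. We therefore compare with the censored graph, which is also the baseline adopted in [9].

The twins of a pattern must now be a representative sample of its copies. Shared bits could reveal that two nodes are adjacent, so we use independent labels, drawn from nested ranges.

**Theorem 4** *Fix $\Delta\ge3$, $s\ge1$ and $\varepsilon>0$, and allow all constants, including $\gamma$, to depend on them. For every integer $1\le k\le N$, every $N$-node bipartite graph of maximum degree at most $\Delta$ has a $(k,s)$-safe grouping with groups of size*

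$$O\big(N^{s/(s+1)}(k+\log N)^{1/(s+1)}\big)$$

*and the following property. For every set $F$ of $r$ links, every $v$ whose component $T$ has at most $s$ edges, and every $w$,*

$$\big|\Pr\nolimits_h[vw\mid F]-\Pr\nolimits_0[vw\mid F]\big|\le\varepsilon+O\Big(\frac{r+1}{\min\{k,c(T)\}}\Big).\tag{6}$$

*Proof* Fix $\psi$ from Lemma 1. Let $\delta>0$ be small, and put $R=C(k+\ln N)$, with $C$ large in terms of $\delta$.

*Choosing ranges.* Let $c_1<c_2<\cdots$ be the $O(1)$ values of $c(T)$ over all shapes. Start from $q_0=1$ and $\nu_0=R$, and define

$$q_i=\max\Big\{q_{i-1},\big\lfloor(\delta c_i/\nu_{i-1})^{1/(s+1)}\big\rfloor\Big\},\qquad \mu_i=\frac{c_i}{q_i^{s+1}},\qquad \nu_i=\max\{\nu_{i-1},\mu_i\}.$$

Since $\max(1,\lfloor y\rfloor)\ge y/2$, we have $\mu_i\le2^{s+1}\nu_{i-1}/\delta$. Hence $\mu_i=O_\delta(R)$. Moreover,

$$q_j<q_i\quad\Longrightarrow\quad\nu_j\le\delta\mu_i.\tag{7}$$

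Indeed, let $i'$ be the first index with $q_{i'}=q_i$. Then $j<i'\le i$, and $\delta\mu_i\ge\delta\mu_{i'}\ge\nu_{i'-1}\ge\nu_j$. In particular, $q_i>1$ implies $\mu_i\ge R$.

The *level* of a node is the least $i$ such that it lies in a copy of a shape having $c_i$ copies. There are $O(c_i)$ nodes of level $i$. Give each of them an independent uniform label $z(x)\in[q_i]$, and group the nodes by side, $\psi$ and $z$.

The expected size of a group is at most

$$\sum_iO(c_i/q_i)=\sum_iO\big(c_i^{s/(s+1)}\mu_i^{1/(s+1)}\big)=O_\delta\big(N^{s/(s+1)}R^{1/(s+1)}\big).$$

By (1), the stated size bound holds with probability $1-o(1)$.

*Counting twins.* Let $T$ be a shape with $u\le s+1$ nodes and $c(T)=c_i\ge\delta^{-2}$, and put $\lambda=c_iq_i^{-u}$. All nodes in copies of $T$ have level at most $i$. Fix a test set $\mathcal S$, an injective coloring $\alpha$, and an array $\beta\in[q_i]^u$. Let $X$ count the copies in $\mathcal S$ with colors $\alpha$ and labels $\beta$.

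A copy whose nodes all use the range $[q_i]$ receives $\beta$ with probability $q_i^{-u}$. Any other copy has a lowest level $j$ with $q_j<q_i$, and receives $\beta$ with probability at most $q_j^{-u}$. There are $O(c_j)$ copies with lowest level $j$, and by (7),

$$c_jq_j^{-u}=\mu_jq_j^{s+1-u}\le\delta\mu_iq_i^{s+1-u}=\delta\lambda.$$

Together with Lemma 1, this gives

$$\mathbb EX=\lambda\Big(p_T\frac{|\mathcal S|}{c(T)}\pm O(\delta)\Big),\tag{8}$$

where the implicit constant is independent of $\delta$.

If $q_i=1$, then $X$ is deterministic and $\lambda=c(T)$. Otherwise $\lambda\ge\mu_i\ge R$, and (1) gives $|X-\mathbb EX|\le\delta\lambda$ except with probability $2\exp(-\Omega(\delta^2R))$. There are $O(N)$ counts in all, because $q_i^u\le c_i$. So we can fix labels that meet the size bound and for which every $X$ satisfies the estimate in (8).

For small $\delta$, it follows that every pattern with $c(T)\ge\delta^{-2}$ has

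$$t(T)\ge\tfrac12p_T\min\{R,c(T)\}.$$

It also follows that the fraction of its twins sending a given pair to an edge is within $\varepsilon$ of the same fraction for its copies. Patterns with $c(T)<\delta^{-2}$ need only the identity twin if $\gamma\le\delta^2$. So the grouping is $(k,s)$-safe for large $C$ and small $\gamma$.

*Comparing probabilities.* We may assume $c(T)\ge\delta^{-2}$ and $t(T)>4r$, since otherwise (6) is trivial.

Suppose that $w$ lies in $T$, and condition on the positions of the touched entities outside $T$. Under $h$, this removes at most $2r$ of the twins of $T$. Under censoring, it removes $O(r)$ of the copies. The two fractions above therefore change by at most $2r/t(T)$ and $O(r/c(T))$, which proves (6).

If $w$ lies outside $T$, Theorem 1 bounds $\Pr_h[vw\mid F]$ by $2/t(T)$. Under censoring, condition on the position of $w$ as well. Then $O(r+1)$ copies are removed, and $O(1)$ copies place $v$ next to $w$. Hence $\Pr_0[vw\mid F]=O((r+1)/c(T))$, and (6) follows. □

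Since $\theta\to s/(s+1)$ as $\Delta\to\infty$, Theorem 3(a) shows that no smaller exponent of $N$ in Theorem 4 works for all degrees.

Rare patterns are now the only exception. Merging a constant number of groups removes it.

**Corollary 1** *Fix $\Delta\ge3$, $r\ge1$ and $\varepsilon>0$. Every $N$-node bipartite graph of maximum degree at most $\Delta$ has a grouping $h'$, not necessarily safe, with groups of size $O(N^{r/(r+1)}(\log N)^{1/(r+1)})$, such that*

$$\big|\Pr\nolimits_{h'}[vw\mid F]-\Pr\nolimits_0[vw\mid F]\big|\le\varepsilon$$

*for every set $F$ of at most $r$ links and every pair $v,w$.*

*Proof* Obtain $h$ from Theorem 4 with $s=r$, error $\varepsilon/2$, and $k$ a large constant. Call a pattern *rare* if it has fewer than $k$ copies. On each side, merge the $O(k)$ groups that meet a copy of a rare pattern. This defines $h'$ and preserves the size bound. Let $F'$ consist of $F$, its endpoints, $v$ and $w$.

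Suppose that the component of $v$ or of $w$ is not rare. Partition the $h'$-twins $\varphi$ of $F'$ according to $h\circ\varphi$. This expresses $\Pr_{h'}[vw\mid F]$ as an average of probabilities $\Pr_h[\varphi(v)\varphi(w)\mid\varphi(F)]$. Censored probabilities are unchanged by $\varphi$. So by (6), each term is within $\varepsilon/2+O(1/k)$ of $\Pr_0[vw\mid F]$.

Otherwise, both $v$ and $w$ lie in the union $F''$ of the rare components of $F'$. Every copy of $F''$ is an $h'$-twin. Each remaining component has at least $\gamma k$ twins under $h'$, and only $O(1)$ of them meet any given set of $O(1)$ nodes. Placing these components one at a time shows that all copies of $F''$ have the same number of extensions to twins of $F'$, up to a factor $1\pm O(1/k)$.

The placement of $F''$ is therefore within $O(1/k)$ of uniform on its copies, in total variation. The same argument applies under censoring. Taking $k$ large finishes both cases. □

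## 7 Related Work

The closest work is that of Cormode, Srivastava, Yu and Zhang [9], from which we take the publishing scheme, the safety condition and the attack model. Bhagat *et al.* [6] extend grouping and safety to social networks. We know of no earlier bounds on the group size needed to protect the endpoints of learned links when the graph is published unchanged.

Backstrom, Dwork and Kleinberg [4] show how an attacker can locate a distinctive subgraph in a censored graph. This is the obstruction measured by $c(T)$. Methods such as $k$-automorphism [15] and $k$-isomorphism [8] also obtain privacy from repeated subgraphs, but create the repetitions by editing the graph. Hay *et al.* [12] publish only edge counts between groups, and Wu, Bi and Li [14] regenerate the graph from a perturbed latent model. These methods give up the exact structure, which we retain. For tabular data, Martin *et al.* [13] study worst-case background knowledge.

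Several of our tools come from elsewhere. Covering each edge twice by path-like subgraphs, and labeling nodes by tuples, is the idea behind the sparse universal graphs of Alon and Capalbo [1]. Cutting paths at shifted positions is the familiar shifting technique [5]. The freezing process is what lets us obtain twins for every sufficiently common pattern in an arbitrary bounded-degree graph.

Entropy inequalities proved by counting labelings of random regular graphs appear in the work of Bowen [7] and of Backhausz and Szegedy [3]. Backhausz, Gerencsér and Harangi [2, Theorems 5 and 6] prove, for factor-of-IID processes, the entropy growth by a factor $\Delta-1$ per radius, together with a version for partial stars. Lemmas 3 and 4 adapt this line of reasoning to alphabets of polynomial size, where the error has to be controlled by the number of views that occur.

## 8 Concluding Remarks

For graphs of bounded degree, the learned link guarantee of safe groupings can be extended to touched entities whose components are small and not rare. The worst-case group size required is $k(N/k)^\theta$, up to polylogarithmic factors, for $k\ge\log N$.

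Several questions remain. Our bounds leave a polynomial gap when $k$ is constant. For links that close a cycle, we have not determined the best exponent at each fixed degree, and we do not claim that Corollary 1 is optimal. Finally, real association data often contains a few nodes of very high degree, and it would be useful to have bounds in terms of the whole degree distribution.
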